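# One outlier breaks the double iteratively reweighted algorithm, and groups of size two repair it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double iteratively reweighted algorithm minimizes a concave group penalty subject to a bound on a robust loss. In this paper, we ask whether the algorithm inherits the robustness of the loss. We consider the log penalty, the Cauchy loss, Gaussian measurements and a single outlier of size $M$. The global minimizers recover a sparse signal for every group size, but the algorithm does not. With groups of size one and $M$ above a fixed power of the dimension $n$, every iterate has error at least $M/(2\sqrt n)$ with probability tending to one. With any fixed group size $J\ge2$, the algorithm rejects an outlier of any polynomial size and recovers the signal to the noise level within $\log n$ iterations. The groups need not be related to the signal, so an arbitrary pairing of the coordinates turns failure into recovery on the same data.

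## 1 Introduction

Sparse recovery estimates a vector with few nonzero entries from an underdetermined linear system. Nonconvex functions enter this task for two reasons. Concave penalties, such as the log penalty [4], promote sparsity more strongly than the $\ell_1$ norm. Slowly growing losses, such as the Cauchy loss [5], limit the influence of corrupted measurements.

Sun and Pong [17] combined the two in a constrained model, which they solved by reweighting both the objective and the constraint. Nie, Tu, Ye and Sun [13] extended the method to groups of variables. Their main example is
$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^q\log\left(1+\|x_{\mathcal G_i}\|/\epsilon\right)\quad\text{s.t.}\quad\sum_{i=1}^m\log\left(1+(b_i-a_i^Tx)^2\right)\le\sigma. \tag{1}
$$
Here $a_i^T$ is the $i$-th row of $A$, the sets $\mathcal G_i$ partition $\{1,\dots,n\}$ into groups of size $J$, and the scale of the loss is normalized to one. The experiments in [13] start from $A^\dagger b$ and compare $J=2$ with $J=1$. Both papers prove that accumulation points are stationary, which does not tell us whether an outlier is rejected.

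We next recall what is known about this question for related methods. Convex $\ell_1$ regression tolerates a constant fraction of outliers [9], and reweighted $\ell_1$ penalization has been analyzed with the convex Huber loss [14]. For nonconvex losses, the guarantees in [11, 15] are local. Specially constructed matrices on which reweighted least squares fails are given in [2]. Closest to our negative result, Adcock et al. [1] observed numerically that a different scheme, which reweights both the signal and the corruptions, performs poorly when the corruptions are very large. A benefit of grouped reweighting is established in [10] for group sparse signals, with fresh data at each iteration. We know of no recovery or failure theorem for the algorithm of [13, 17].

We study (1) under the following assumption.

**Assumption 1.** The numbers $J$, $\epsilon>0$ and $\alpha,\rho\in(0,1)$ are fixed, and $n=qJ\to\infty$.

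(i) $A$ has independent standard Gaussian entries, and $m/n\to\rho$.

(ii) $b=Ax^*+\eta+Me_1$ with $M\ge0$. The signal $x^*$ has $o(n)$ nonzero entries, and $\|x^*\|=O(\sqrt n)$.

(iii) $n^\alpha\le\sigma\le n/\log^4n$, $\|\eta\|^2\le\sigma$, and $x^*$ is feasible for (1).

The signal, the noise $\eta$ and the size $M$ may depend on $A$. Our results, stated precisely in Theorem 1, are the following.

- The model is robust for every $J$: its global minimizers have error $O(\sqrt{\sigma/n})$.
- For $J=1$, the algorithm is not robust. Its first step selects exactly $m$ columns. After the penalty is reweighted, the multiplier of the corrupted measurement is far smaller than that of a typical clean one, and the outlier is fitted forever.
- For every $J\ge2$, the algorithm attains error $O(\sqrt{\sigma/n})$ from the corrupted starting point $A^\dagger b$, without any continuation in the parameters. The reason is that the iterates keep substantially more than $m$ active coordinates until the outlier is rejected.

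Section 2 collects preliminary estimates. Section 3 states the algorithm and the theorem, and Section 4 analyzes the iterates. Section 5 concludes, and the Appendix proves two probabilistic lemmas.

## 2 Notation and preliminaries

We write $x_{[i]}=x_{\mathcal G_i}$ and denote the feasible set of (1) by $\mathfrak F$. The set of groups on which $x^*$ is nonzero is $K^*$. The orthogonal projection onto a subspace $E$ is $P_E$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The problems for different $n$ are coupled arbitrarily on one probability space.

Let $R$ be the row space of $A$ and let $N=\ker A$. Define
$$
u=\sqrt n\,\frac{A^\dagger e_1}{\|A^\dagger e_1\|},\qquad \Lambda=\frac{M\|A^\dagger e_1\|}{\sqrt n},\qquad\text{so that }A^\dagger(Me_1)=\Lambda u .
$$
By rotation invariance, $u$ is uniform on its sphere. Given $u$, the space $R$ is uniform among the $m$-dimensional subspaces containing $u$.

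**Fact 1.** *Let $G$ be an $l\times l'$ standard Gaussian matrix with $l,l'\le n$. Then $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$. For each $c>0$ there is $c'>0$ such that, whenever $l\ge l'+cn$,*
$$
\mathbb P\left(s_{\min}(G)\le c'\sqrt n,\ \|G\|\le3\sqrt n\right)\le e^{-3n}.
$$

The first bound is in [8, Theorem II.13]. For the second, take a $c'$-net of the unit sphere with at most $(3/c')^{l'}$ points. On the displayed event some net point has $\|Gh\|\le4c'\sqrt n$, and each point does so with probability at most $(Cc')^l$.

Thus, almost surely for large $n$, all singular values of $A$ are of order $\sqrt n$, and $\Lambda\asymp M/n$.

**Lemma 1.** *Let $W\subseteq\mathbb R^n$ have dimension $n-O(1)$. Let $R'\subset W$ be uniform of dimension $m-O(1)$, and let $N'$ be its orthogonal complement in $W$. Fix $c>0$ and a family of at most $4^n$ subspaces $E\subseteq\mathbb R^n$. Except with exponentially small probability, every $h$ in every such $E$ satisfies*
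$$
\|P_Wh\|\le C\|P_{R'}h\|\ \text{ if }\dim E\le(\rho-c)n,\qquad \|P_Wh\|\le C\|P_{N'}h\|\ \text{ if }\dim E\le(1-\rho-c)n .
$$

*Proof.* Realize $R'$ as the row space of a Gaussian matrix $G$ acting on $W$. Then $\|P_{R'}h\|\ge\|GP_Wh\|/\|G\|$. Apply Fact 1 to $G$ restricted to each $P_WE$, and take a union bound. The argument for $N'$ is the same. ∎

Take $W=\mathbb R^n$ and the family of coordinate subspaces, and apply the lemma to $h_{I^c}$. Almost surely for large $n$, all vectors $h$ and coordinate sets $I$ satisfy
$$
\|h\|\le C(\|h_I\|+\|P_Nh\|)\quad\text{if }|I|\ge(\rho+c)n, \tag{2}
$$
$$
\|h\|\le C(\|h_I\|+\|P_Rh\|)\quad\text{if }|I|\ge(1-\rho+c)n. \tag{3}
$$

The next lemma is a standard robust null space estimate.

**Lemma 2.** *Almost surely for large $n$, every $x\in\mathfrak F$ and every set $K$ of at most $m/(8J)$ groups satisfy*
$$
\sqrt n\,\|x-x^*\|\le C\sqrt\sigma+C\sum_{i\notin K}\|(x-x^*)_{[i]}\| .
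$$

*Proof.* Put $h=x-x^*$ and $r=b-Ax$. Let $I$ be the set of rows $i\ge2$ with $|r_i|\le1$. Feasibility gives $|I|\ge m/2$ and $\|r_I\|^2\le\sigma/\log2$. Hence $\|A_Ih\|\le3\sqrt\sigma$.

Add to $K$ the $\lfloor m/(8J)\rfloor$ largest remaining groups of $h$, and let $h'$ be the restriction of $h$ to the enlarged set. Then $\sqrt n\|h-h'\|\le C\sum_{i\notin K}\|h_{[i]}\|$. Fact 1 and a union bound over the submatrices of $A$ give
$$
c\sqrt n\|h'\|\le\|A_Ih'\|\le3\sqrt\sigma+3\sqrt n\|h-h'\| .
$$
The claim follows. ∎

## 3 The double iteratively reweighted algorithm with one outlier

We consider the algorithm of [13] with exactly solved subproblems. Ties are broken by any measurable rule.

> **Algorithm 1.** Set $x^0=A^\dagger b$. For $k=0,1,\dots$, compute $r^k=b-Ax^k$ and
> $$\omega_i^k=\frac1{\epsilon+\|x^k_{[i]}\|},\qquad \sigma_k=\sigma-\sum_{i=1}^m\left(\log(1+(r_i^k)^2)-\frac{(r_i^k)^2}{1+(r_i^k)^2}\right).$$
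> Let $x^{k+1}$ solve
> $$\min_x\ f_k(x):=\sum_{i=1}^q\omega_i^k\|x_{[i]}\|\quad\text{s.t.}\quad\sum_{i=1}^m\frac{(b_i-a_i^Tx)^2}{1+(r_i^k)^2}\le\sigma_k.\tag{4}$$

**Remark 1.** By concavity of the logarithm, each $x^k$ lies in $\mathfrak F$ and is feasible for (4). Since $\frac t{1+t}\le\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ for $t\ge0$, we also have
$$
\frac{\sigma}{1+\log(1+\|r^k\|^2)}\le\sigma_k\le\sigma. \tag{5}
$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

(i) *For every $J\ge1$, almost surely, all global minimizers $x$ of (1) satisfy $\|x-x^*\|=O(\sqrt{\sigma/n})$.*

(ii) *There is an absolute constant $C_0$ such that, if $J=1$ and $M\ge n^{C_0}$, then with probability tending to one*
$$\inf_{k\ge0}\|x^k-x^*\|\ge\frac M{2\sqrt n}.$$

(iii) *If $J\ge2$ and $M\le n^\beta$ for some fixed $\beta>0$, then almost surely*
$$\sup_{k\ge\log n}\|x^k-x^*\|=O\big(\sqrt{\sigma/n}\big).$$

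When $n^{C_0}\le M\le n^\beta$, parts (ii) and (iii) apply to the same data $(A,b,\epsilon,\sigma)$.

*Proof of (i).* The optimal value is at most $\|x^*\|_1/\epsilon=o(n)$. Hence $K=K^*\cup\{i:\|x_{[i]}\|>1\}$ has $o(n)$ elements. By optimality,
$$
c\sum_{i\notin K}\|x_{[i]}\|\le\sum_{i\notin K^*}\log(1+\|x_{[i]}\|/\epsilon)\le\epsilon^{-1}\sqrt{|K^*|}\,\|x-x^*\| .
$$
Since $|K^*|=o(n)$, Lemma 2 completes the proof. ∎

### 3.1 Optimality conditions of the subproblem

Subproblem (4) has the Slater point $A^\dagger b$. Thus $x^{k+1}$ is optimal if and only if there is a multiplier $y=y^{k+1}$ such that $A^Ty\in\partial f_k(x^{k+1})$ and $r^{k+1}$ maximizes $\langle y,\cdot\rangle$ over the ellipsoid of residuals allowed in (4). In particular, $\langle y,r^{k+1}\rangle\ge0$. For $y\ne0$, the maximizer is
$$
r_i^{k+1}=\frac{\sqrt{\sigma_k}\,(1+(r_i^k)^2)\,y_i}{\big(\sum_j(1+(r_j^k)^2)y_j^2\big)^{1/2}}. \tag{6}
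$$
To reject the outlier, the algorithm must increase $r_1^k$ from $0$ to about $M$. We use (6) to decide whether this happens, by estimating $y_1/\|y\|$.

## 4 Recovery analysis

### 4.1 Groups of size one

Let $J=1$. For large $M$, the first subproblem, divided by $\Lambda$, is a small perturbation of
$$
\min_x\ \sum_j|x_j|/|u_j|\quad\text{s.t.}\quad P_Rx=u. \tag{7}
$$
We study (7) by conditioning on its optimal basis, as in smoothed analysis [16]. In this subsection, exponents of $n$ are absolute constants.

**Proposition 1.** *With probability tending to one, (7) has a solution $x$ whose support $S$ has $m$ elements, and $R=\{v:v_{S^c}=Tv_S\}$ for a matrix $T$, such that the following hold. Define $v,\bar v\in R$ by $v_j=\operatorname{sign}(x_j)/|u_j|$ and $\bar v_j=1/x_j$ for $j\in S$. Then*

(i) *$\|T\|\le n^C$, $\min_j|u_j|\ge n^{-3}$, $|x_j|\ge n^{-C}$ on $S$, and $|v_j|\le1/|u_j|-n^{-C}$ on $S^c$;*

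(ii) *$\|\bar v\|\ge n^{3/2}/\log^3n$.*

*Proof.* We condition on $u$. With probability tending to one, it has three properties:

- the numbers $0,|u_1|,\dots,|u_n|$ are $n^{-3}$-separated;
- some index $j_0$ has $|u_{j_0}|\le n^{-2/3}$;
- $\|u_I\|\ge c\sqrt n$ whenever $|I|=n-m$.

*Step 1: the law of a basis.* Fix a set $S$ of size $m$ and signs $s\in\{\pm1\}^S$. Almost surely $R$ is the graph of a matrix $T$ over $\mathbb R^S$. Before conditioning on $u$, this matrix has the matrix Cauchy density, proportional to $\det(I+T^TT)^{-n/2}$. The direction of $u$ is that of a standard Gaussian vector $g\in R$, and $g_S$ has density proportional to $\det(I+T^TT)^{1/2}e^{-\|g\|^2/2}$. Given $u$, the density of $T$ is therefore proportional to
$$
\det(I+T^TT)^{-(n-1)/2}\quad\text{on }\{T:Tu_S=u_{S^c}\}. \tag{8}
$$

The primal and dual solutions associated with $(S,s)$ are
$$
x_S=u_S+T^Tu_{S^c},\qquad v_S=(s_j/|u_j|)_{j\in S},\qquad v_{S^c}=Tv_S .
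$$
The basis is optimal exactly when $T$ lies in the polyhedron $\mathcal P_{S,s}$ defined by $s_jx_j\ge0$ on $S$ and $|v_j|\le1/|u_j|$ on $S^c$.

By separation, $|v_iu_j-v_ju_i|\ge n^{-7/2}$ for distinct $i,j\in S$. So the component $v_S^\perp$ of $v_S$ orthogonal to $u_S$ has norm at least $n^{-4}$. It follows that each of these $x_j$ and $v_j$ is a nonconstant affine function of $T$, and almost surely no inequality is tight. The optimal basis is then unique. Hence the events $\{T\in\mathcal P_{S,s}\}$ form a partition up to null sets.

*Step 2: the slacks.* Since $\|u\|^2=n$ and $u$ is uniform on its sphere, a fraction $(1+\rho)/2$ of the bounds $1/|u_j|$ are $O(1)$ with probability tending to one. By (2), we may assume that the optimal $v$ has $\|v\|\le C\sqrt n$. Then $j_0\notin S$, and its constraints have slack at least $1$. Also, $\|x\|\ge\|u\|$ gives an index $i\in S$ with $|x_i|\ge1$.

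Fix $i$ and an inequality with index $j\notin\{i,j_0\}$. Choose velocities $(\dot x,\dot v)$ for $(x_S,v_{S^c})$ that increase its slack at unit speed, move only the coordinates $j,i,j_0$, and satisfy
$$
\langle\dot x,u_S\rangle=0,\qquad\langle\dot x,v_S\rangle=\langle\dot v,u_{S^c}\rangle .
$$
These two equations determine $\dot x_i$ and $\dot v_{j_0}$. Let $\dot v^\perp$ be the component of $\dot v$ orthogonal to $u_{S^c}$. The velocities are produced by
$$
\dot T=\frac{u_{S^c}\dot x^T}{\|u_{S^c}\|^2}+\frac{\dot v^\perp(v_S^\perp)^T}{\|v_S^\perp\|^2}.
$$
This direction does not depend on $T$, satisfies $\dot Tu_S=0$, and has norm at most $n^C$.

Call $T\in\mathcal P_{S,s}$ bad if the slacks at $i$ and $j_0$ are at least $1$ and the chosen slack is at most $\delta$. On a line with direction $\dot T$, the bad points lie in an interval of length $\delta$. From any bad point, we can move for time $n^{-C}$ without leaving $\mathcal P_{S,s}$. Since the logarithm of (8) is $n$-Lipschitz in the nuclear norm, the density changes by a bounded factor during this time. By Fubini's theorem, the bad set has probability at most $\delta n^C\,\mathbb P(\mathcal P_{S,s})$.

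Summing over $i$, the inequalities and $(S,s)$, and taking $\delta$ to be a small power of $1/n$, proves the bounds on $x_j$ and $v_j$ in (i).

*Step 3: the conditional law.* Write $T=(T_1\ T_2)$, where $T_1$ acts on $\operatorname{span}(u_S,v_S)$ and $T_2$ on its orthogonal complement. Put $B=(I+T_1T_1^T)^{1/2}$ and $\kappa=\|Bu_{S^c}\|\ge c\sqrt n$. In an orthonormal basis of $\mathbb R^{S^c}$ starting with $Bu_{S^c}/\kappa$, define $t$ and $\tilde T$ by
$$
B^{-1}T_2=\begin{pmatrix}t^T\\ \tilde T(I+tt^T)^{1/2}\end{pmatrix}. \tag{9}
$$
Then $\det(I+T^TT)=\det(B)^2(1+\|t\|^2)\det(I+\tilde T^T\tilde T)$.

The component of $x_S$ orthogonal to $u_S$ and $v_S$ is $x^\perp=\kappa t$. The rest of $(x,v)$ is determined by $T_1$, so membership in $\mathcal P_{S,s}$ depends only on $(T_1,t)$. For fixed $T_1$, the substitution (9) has Jacobian proportional to $(1+\|t\|^2)^{(n-m-1)/2}$. Conditionally on the optimal basis and on $T_1$, we obtain two facts.

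(a) The density of $x^\perp$ is proportional to $(\kappa^2+\|x^\perp\|^2)^{-m/2}$ on the set where $x_S$ has signs $s$.

(b) The $(n-m-1)\times(m-2)$ matrix $\tilde T$ is independent of $x$, with density proportional to $\det(I+\tilde T^T\tilde T)^{-(n-1)/2}$.

The same substitution integrates out $m-3$ columns of $\tilde T$. For a unit vector $e$, it shows that $\tilde Te$ has density proportional to $(1+\|\cdot\|^2)^{-(n-m+2)/2}$. This is the law of $g/\chi_3$, where $g$ is standard Gaussian and $\chi_3$ is an independent chi variable with three degrees of freedom.

Hence $\|\tilde T\|\le n^C$ with probability tending to one. Step 1 gives $\|T_1\|\le n^C$. Comparison with the feasible point $u$ gives $\sum_j|x_j|/|u_j|\le n$, so $\|t\|\le n^C$. This completes (i).

*Step 4: a small coordinate.* Choose $\lfloor m/3\rfloor$ disjoint triples in $S$. On the $l$-th triple, choose a unit vector $h_l$ orthogonal to $u_S$ and $v_S$. Condition further on $x$ modulo the span of the $h_l$. The variables $t_l=\langle x,h_l\rangle$ then range over a product of intervals $I_l$.

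The sum of $|x_j|/|u_j|=v_jx_j$ over a triple is constant along $I_l$. By Markov's inequality, at least $m/6$ triples have both this sum and the sum of $u_j^2$ bounded by $C$. For these triples $I_l\subset[-C,C]$, and by (a) the log-density is $C$-Lipschitz in $t_l$.

Put $\delta=(\log n)/n$. Given all the other variables, each such $t_l$ lies in the leftmost fraction $\delta$ of $I_l$ with probability at least $c\delta$. So some $t_l$ does, except with probability $(1-c\delta)^{m/6}\to0$.

As a function of $t_l$, the quantity $\langle\bar v,h_l\rangle$ is a sum of at most three terms $1/(t_l-p)$. No pole $p$ is interior to $I_l$, and one is its left endpoint. Therefore
$$
\langle\bar v,h_l\rangle\ge\frac1{|I_l|}\left(\frac1\delta-\frac2{1-\delta}\right)\ge\frac{cn}{\log n}.
$$
Thus the component of $\bar v_S$ orthogonal to $u_S$ and $v_S$ has norm at least $cn/\log n$.

Since $B\succeq I$, (9) gives $\|T\bar v_S\|\ge\|a_0+\tilde Ta\|$, where $a_0$ and $a$ depend only on $(T_1,t)$ and $\|a\|\ge cn/\log n$. By (b), the component of $\tilde Ta$ orthogonal to $a_0$ has norm at least $\|a\|\sqrt n/\log n$ with probability tending to one. This proves (ii). ∎

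*Proof of Theorem 1(ii).* Define $y$ and $\bar y$ by $A^Ty=v$ and $A^T\bar y=\bar v$. Rotating the last $m-1$ rows of $A$ preserves its law and leaves $(u,R)$ unchanged, while it rotates the last $m-1$ entries of $y$ and $\bar y$. Moreover, $\langle\bar v,u\rangle=\langle\bar v,x\rangle=m$, so $\bar y_1=\langle\bar v,A^\dagger e_1\rangle=O(1)$. Together with Proposition 1(ii), this shows that with probability tending to one
$$
\max_{i\ge2}\left(\frac{|y_i|}{\|y\|}+\frac{|\bar y_i|}{\|\bar y\|}\right)\le C\sqrt{\frac{\log n}n},\qquad\frac{|\bar y_1|}{\|\bar y\|}\le\frac{C\log^3n}n. \tag{10}
$$

Since $A=A_S(I\ \ T^T)$, we have $\|A_S^{-1}\|\le n^C$. Hence every point supported on $S$ with residual norm at most $n$ equals $\Lambda x+O(n^C)$. Likewise $x^0=\Lambda u+O(n^C)$. By Proposition 1(i), taking $C_0$ large makes the relative errors in the nonzero entries smaller than any prescribed power of $1/n$.

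We prove by induction that, for all $k\ge1$,
$$
\operatorname{supp}x^k=S,\qquad|r_1^k|\le\sqrt\sigma,\qquad|r_i^k|\le1\quad(i\ge2). \tag{11}
$$
At step $k$, define $y'$ by $(A^Ty')_j=\operatorname{sign}(x_j)\omega_j^k$ for $j\in S$. Up to a relative error $O(n^{-2})$, the vector $\Lambda y'$ equals $y$ if $k=0$ and equals $\bar y$ if $k\ge1$. Furthermore, $|(A^Ty')_j|<\omega_j^k$ on $S^c$. For $k=0$ this follows from the slack in Proposition 1(i). For $k\ge1$ it follows from $n^C/\Lambda<1/\epsilon$.

Define $r'$ from $y'$ by (6), so that $|r_i'|\le\sqrt\sigma(1+(r_i^k)^2)|y_i'|/\|y'\|$. By (10), $|r_i'|\le C\sqrt{\sigma\log n/n}\le1$ for $i\ge2$. The bound $|r_1'|\le\sqrt\sigma$ is immediate for $k=0$. For $k\ge1$,
$$
|r_1'|\le\sqrt\sigma\,(1+\sigma)\frac{C\log^3n}n\le\sqrt\sigma .
$$

The point supported on $S$ with residual $r'$ therefore has the signs of $x$, and it solves (4) with multiplier $y'$. Every solution of (4) satisfies the optimality conditions with this same multiplier. It is thus supported on $S$ and has residual $r'$, so it is this point. This proves (11).

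Finally, $|a_1^T(x^k-x^*)|=|M+\eta_1-r_1^k|\ge M-2\sqrt\sigma$ for all $k\ge0$, and $\|a_1\|=(1+o(1))\sqrt n$. ∎

### 4.2 The size of the support for larger groups

Let $J\ge2$. We write $x\approx x'$ if $\|x-x'\|=o(\sqrt n)$, and we call $x$ *bounded* if $\|x\|=O(\sqrt n)$. In this subsection and the Appendix, $x^k$ denotes a trajectory of the following kind, rather than an iterate of Algorithm 1.

**Definition 1.** Along a sequence of dimensions, $x^0$ and $(x^k,v^k)_{1\le k\le t}$ form an *asymptotic trajectory* if $x^0\approx u$ and, for $1\le k\le t$,
$$
P_Rx^k\approx u,\qquad P_Nv^k\approx0,\qquad v^k\in\partial F_k(x^k),\qquad F_k(x)=\sum_i\Big(\delta+\frac1{\delta'+\|x^{k-1}_{[i]}\|}\Big)\|x_{[i]}\|,
$$
where $\delta\ge0$ and $\delta'>0$ tend to zero.

**Proposition 2.** *Fix $t\ge0$, and let $\tilde x^k,\tilde v^k$ be random vectors defined for every $n$. Almost surely, every subsequence along which they form an asymptotic trajectory of length $t$ has a further subsequence on which, for some $c>0$, at least $(\rho+c)q$ groups satisfy $\|\tilde x^t_{[i]}\|\ge c$.*

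The difficulty is that the weights depend on $A$. We handle it by comparison with a randomized trajectory. Let $\xi^1,\xi^2,\dots$ be uniform in the ball of radius $n^{-2}$, independent of each other and of everything else. Take $\delta=\delta'=1/n$ and $x^0=u$, and define $(x^k,v^k)$ by
$$
v^k\in\partial F_k(x^k),\qquad P_R(x^k-u)+P_Nv^k=\xi^k. \tag{12}
$$
The Appendix shows that (12) has a unique solution almost surely.

Let $\mathcal H_t$ be generated by $u$ and by $x^k,v^k,P_Rx^k,P_Rv^k$ for $1\le k\le t$. Put
$$
R_t=\operatorname{span}(u,P_Rx^k,P_Rv^k)_{1\le k\le t},\qquad N_t=\operatorname{span}(P_Nx^k,P_Nv^k)_{1\le k\le t},\qquad W_t=(R_t\oplus N_t)^\perp .
$$
Given $\mathcal H_t$, let $\mathbb Q_t$ be the law under which $R=R_t\oplus R'$ with $R'$ uniform in $W_t$, and $\xi^{t+1}$ is independent of $R'$.

**Lemma 3.** *For fixed $t$, every event $\mathcal E$ determined by $(\mathcal H_t,R,\xi^{t+1})$ satisfies $\mathbb P(\mathcal E\mid\mathcal H_t)\le n^C\,\mathbb Q_t(\mathcal E)^{1/2}$. In particular, Lemma 1 holds with $W=W_t$ and $R'=R\cap W_t$ for $\mathcal H_t$-measurable families.*

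**Lemma 4.** *Fix $t$, $B>0$ and $\varepsilon>0$, and write $(x,v,W)=(x^{t+1},v^{t+1},W_t)$. Consider the event*
$$
\|x\|,\|v\|\le B\sqrt n,\qquad\|P_Wx\|,\|P_Wv\|\ge\sqrt n/B. \tag{13}
$$
*On this event, let $\tau$ and $\theta$ be the multiples of $1/n$ nearest to $\|P_Wx\|/\sqrt m$ and $\tau\sqrt{n-m}/\|P_Wv\|$, respectively. Put $z=x+\theta v$ and $h=P_Wz/\tau$, and let $D$ be the Jacobian matrix of $\operatorname{prox}_{\theta F_{t+1}}$ at $z$. Then $\|h\|^2=n+O(1)$.*

*Moreover, let $H$ be standard Gaussian in $\mathbb R^J$, and let $\varphi_i:\mathbb R^J\to\mathbb R$ be $\mathcal H_t$-measurable and $1$-Lipschitz. The probability that (13) holds and*
$$
|\operatorname{tr}D-m|+\Big|\sum_{i=1}^q\big(\varphi_i(h_{[i]})-\mathbb E_H\varphi_i(H)\big)\Big|\ge\varepsilon n
$$
*is exponentially small in $n$.*

The description of a solution as a proximal image of a Gaussian vector is familiar from [3]. Successive convex programs on one Gaussian matrix are analyzed in other settings in [6, 7, 19]. Our proofs of the two lemmas use a change of variables in randomized optimality conditions, an idea from selective inference [18].

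*Proof of Proposition 2.* By the Borel–Cantelli lemma, we may assume that each exceptional event above occurs for only finitely many $n$. We assume this for all rational parameters, for a countable convergence-determining family of Lipschitz test functions, and for the families of subspaces in Steps 3 and 5. From now on we pass to subsequences without comment.

For finitely many bounded vectors, the joint empirical law of their groups converges weakly along a subsequence. We denote the limits, which are random vectors in $\mathbb R^J$, by capital letters. Call $x$ *tame* if its squared group norms are uniformly integrable, that is, if $\|x\|^2/q\to\mathbb E\|X\|^2$. Linear combinations of tame vectors with bounded coefficients are tame. If $x$ is tame and $x'$ is bounded, then $\langle x,x'\rangle/q\to\mathbb E\langle X,X'\rangle$.

The vector $u$ is tame, and $X^0=U$ is standard Gaussian. Let $g^k$ and $\bar g^k$ be the projections of $\sqrt n\,\xi^k/\|\xi^k\|$ onto $N$ and $R$. The diagonal blocks of $P_R$ tend uniformly to $\rho I_J$. Apply Gaussian concentration conditionally on $A$ and the vectors $\tilde x^j,\tilde v^j$. It shows that $g^k$ and $\bar g^k$ are tame, and that their limits $G^k,\bar G^k$ are independent nondegenerate Gaussian vectors. These limits are also independent of $U$ and all the $\tilde X^j,\tilde V^j$ jointly.

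We prove the following statements for $1\le k\le t$, by induction on $t$.

(a) $x^k$ and $v^k$ are tame, $\tilde x^k\approx x^k$, and $\tilde v^k\approx v^k$.

(b) $U$, the $V^k$ and the $\bar G^k$ are linearly independent in $L^2$.

(c) There are $\theta_k\in(0,\infty)$ and $Z^k$, with an everywhere positive conditional density given $X^0,\dots,X^{k-1}$, such that
$$X^k=\Big(1-\frac{\theta_k}{\|X^{k-1}\|\,\|Z^k\|}\Big)_+Z^k,$$
where $X^k=0$ if $X^{k-1}=0$.

(d) $\rho<\mathbb P(X^k\ne0)<J\rho$.

Statements (a) and (d) imply the proposition, which is clear for $t=0$.

We first note a consequence of (c) for $t\ge1$:

$(\ast)$ *A linear combination of $X^0,\dots,X^t,G^1,\dots,G^t$ that vanishes on $\{X^t=0\}$ has all coefficients zero, except possibly that of $X^t$.*

Indeed, the event $\{X^1=0\}$ has positive probability, and on it only the independent Gaussian vectors $U$ and $G^k$ remain. Their coefficients must vanish. The events $\{X^k\ne0=X^{k+1}\}$ then remove the other coefficients in turn.

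By (12), the space $N_t$ is spanned by the $g^k$ and the $P_Nx^k\approx x^k-u$. The space $R_t$ is spanned by $u$, the $\bar g^k$ and the $P_Rv^k\approx v^k$. By $(\ast)$ and (b), the limiting Gram matrices are nonsingular. Hence bounded vectors in $N_t$ and $R_t$ are tame, with limits in $\operatorname{span}(X^k-U,G^k)$ and $\operatorname{span}(U,V^k,\bar G^k)$, respectively.

Assume (a)–(d) up to $t\ge0$. We drop the index $t+1$ and write $W=W_t$.

*Step 1: boundedness.* At least $(\rho+c)q$ weights of $F$ are $O(1)$, so $v$ is bounded by (2). Hence
$$F(x)=\langle x,v\rangle\le Cn+o(\sqrt n)\|x\| .$$
By Markov's inequality, outside a fraction $\rho/2$ of the groups, the weight is at least $c$ and $\|x_{[i]}\|\le CF(x)/n$. Now (3) gives $\|x\|\le C\sqrt n+o(\|x\|)$, so $x$ is bounded. In the limit, the subgradient relation becomes
$$
\|X^t\|\,\|V\|\le1,\qquad X=\|X\|\,\|X^t\|\,V. \tag{14}
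$$
The same argument applies to $(\tilde x,\tilde v)$. Also $\mathbb E\langle X,U\rangle=J$, so $\mathbb P(X\ne0)>0$.

*Step 2: $P_Wv\not\approx0$.* Otherwise $v\approx P_{R_t}v$, and $V$ is a linear combination of $U$, the $V^k$ and the $\bar G^k$. By (14), $\|X^t\|\|V\|=1$ with positive probability. For $t=0$ this is impossible, since $V$ is a multiple of $U$.

For $t\ge1$, we have $V^k=X^k/(\|X^k\|\|X^{k-1}\|)$ for all $k\le t$ on $\{X^t\ne0\}$. On this event, $V$ is therefore a function of $X^0,\dots,X^{t-1}$, the direction of $X^t$, and the $\bar G^k$. By (a), the $\bar G^k$ are independent of $(X^0,\dots,X^t)$. By (c), the length $\|X^t\|$ then has no atoms given these variables. This is a contradiction.

*Step 3: $P_Wx\not\approx0$.* Otherwise $x-u\approx P_{N_t}x$. Since $X$ vanishes on $\{X^t=0\}$, property $(\ast)$ gives $X=X^t$. For $t=0$, the same conclusion follows from $N_0=\{0\}$. By (14), $V=X^t/\|X^t\|^2$ on an event of probability greater than $\rho$.

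Define $a_{[i]}=x^t_{[i]}/\|x^t_{[i]}\|^2$, with value $0$ on zero groups. Then $v$ is within $o(\sqrt n)$ of $\mathbb Ra+\mathbb R^I$ for a coordinate set $I$ with $|I|\le(1-\rho-c)n$. These subspaces form an $\mathcal H_t$-measurable family of at most $2^n$ members. Since $P_Nv\approx0$, Lemmas 1 and 3 give $P_Wv\approx0$, contradicting Step 2.

*Step 4: the size of the support.* Now (13) holds for some $B$, and $\tau,\theta$ converge to positive finite limits. By Lemma 4, $h$ is tame, and its limit $H$ is standard Gaussian and independent of the limits of $u,x^k,v^k,g^k,\bar g^k$ for $k\le t$. Therefore $z=P_{R_t\oplus N_t}z+\tau h$ is tame, and $Z$ has a positive conditional density given $X^0,\dots,X^t$.

Since $x=\operatorname{prox}_{\theta F}(z)$, statement (c) follows. The vectors $x$ and $v$ are tame, because $\|x_{[i]}\|$ and $\theta\|v_{[i]}\|$ are at most $\|z_{[i]}\|$.

The block of $D$ on a zero group vanishes. On a nonzero group, it has the eigenvalue $1$ once and the eigenvalue $\|x_{[i]}\|/\|z_{[i]}\|$ with multiplicity $J-1$. The threshold event $\{\|X^t\|\|Z\|=\theta\}$ is null, so $\operatorname{tr}D=m+o(n)$ yields
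$$
J\rho=\mathbb E\left[\mathbf 1_{\{X\ne0\}}\Big(1+(J-1)\frac{\|X\|}{\|Z\|}\Big)\right]. \tag{15}
$$
On $\{X\ne0\}$ we have $0<\|X\|/\|Z\|<1$. Because $J\ge2$, (15) gives both strict inequalities in (d).

*Step 5: comparison of the trajectories.* We have $P_R(\tilde x-x)\approx0$ and $P_N(\tilde v-v)\approx0$, so $\langle\tilde x-x,\tilde v-v\rangle=o(n)$. Expand this product. Three terms converge by tameness, and Fatou's lemma applies to $\langle\tilde x,\tilde v\rangle$, whose group terms are nonnegative. Thus
$$
\mathbb E\langle\tilde X,\tilde V-V\rangle+\mathbb E\langle X,V-\tilde V\rangle\le0 .
$$
By (14), both integrands are nonnegative, so both vanish. It follows that $\tilde V=V$ wherever $X\ne0$ or $\tilde X\ne0$. The lower bound in (d) and (2) now give $\tilde v\approx v$.

On $\{X=0\}$ we have $V=Z/\theta$ and $\|X^t\|\|V\|<1$ almost surely, so $\tilde X=0$ there. By (14), $\tilde X\in\mathbb RX$ almost surely. Hence $\tilde x-x$ is within $o(\sqrt n)$ of
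$$
E_I=\Big(\bigoplus_{i=1}^q\mathbb Rx_{[i]}\Big)+\mathbb R^I
$$
for a coordinate set $I$ of size $o(n)$. The upper bound in (d) gives $\dim E_I\le(\rho-c)n$.

The family $(E_I)$ is $\mathcal H_{t+1}$-measurable. Lemmas 1 and 3 at time $t+1$ show that $\tilde x-x\approx P_{N_{t+1}}(\tilde x-x)$. Property $(\ast)$ holds at time $t+1$, because it uses only (c). So $\tilde x-x$ is tame, and its limit is a combination of the $X^k-U$ and the $G^k$ that vanishes on $\{X=0\}$. By $(\ast)$ this limit is zero, which proves (a).

Finally, $V\notin\operatorname{span}(U,V^k,\bar G^k)_{k\le t}$ by Step 2. By (a), $\bar G^{t+1}$ is independent of all these variables. This proves (b) and completes the induction. ∎

### 4.3 Rejection of the outlier

We return to the iterates of Algorithm 1.

*Proof of Theorem 1(iii).* It suffices to show that every subsequence has a further subsequence on which the bound holds. Put
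$$
d_k=\|x^k-x^*\|,\qquad\gamma_k=\sum_{i\notin K^*}\omega_i^k\|x^{k+1}_{[i]}\|,\qquad\lambda=1+M/n .
$$
Apply Lemma 2 to $x^{k+1}$, with $K$ consisting of $K^*$ and the groups on which $\|(x^k-x^*)_{[i]}\|>Cd_k/\sqrt n$. This gives
$$
d_{k+1}\le C\sqrt{\sigma/n}+C(1+d_k/\sqrt n)\,\gamma_k/\sqrt n. \tag{16}
$$
The weights are at most $1/\epsilon$, and both $|K^*|$ and $\|x^*\|_1$ are $o(n)$. So, uniformly in $k$,
$$
f_k(x^{k+1})-f_k(x^*)\ge\gamma_k-o(\sqrt n)\min\{\sqrt n,d_{k+1}\}. \tag{17}
$$
We have $d_0=O(\lambda\sqrt n)$ and $\gamma_k\le f_k(x^k)\le q$. By (16), $d_k=O(\lambda\sqrt n)$ for each fixed $k$. Whenever this bound holds, the residual is polynomially bounded, and (5) gives $\sigma_k\ge c\sigma/\log n$.

*Step 1: contraction.* Suppose that (4) has a feasible point within $O(\sqrt{\sigma/n})$ of $x^*$. Then $f_k(x^{k+1})\le f_k(x^*)+O(\sqrt\sigma)$, and (16)–(17) give
$$
d_{k+1}\le(1+d_k/\sqrt n)\left(O(\sqrt{\sigma/n})+o(1)\min\{\sqrt n,d_{k+1}\}\right). \tag{18}
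$$
Thus $d_{k+1}=o(\sqrt n+d_k)$. If $d_k=O(\sqrt n)$, then $d_{k+1}=O(\sqrt{\sigma/n})$.

If (18) holds for all $k$ from a fixed index on, the error falls below $\sqrt n$ within $o(\log n)$ steps, and the theorem follows. When $M=O(\sqrt\sigma)$, the point $x^*+A^\dagger(\eta+Me_1)$ is always feasible, and we are done. We may therefore assume that $M/\sqrt\sigma\to\infty$, and that either $M=O(n)$ or $M/n\to\infty$.

*Step 2: rejection is permanent.* Suppose that $|r_1^k|\ge cM$ and $d_k=O(\lambda\sqrt n)$. The point $x^*+A^\dagger\eta$ has residual $Me_1$, and it is feasible for (4) because $c^{-2}\le\sigma_k$. So (18) holds. In both ranges of $M$ it gives $d_{k+1}=o(M/\sqrt n)$.

Hence $|r_1^{k+1}|\ge M/2$ and $d_{k+1}\le\lambda\sqrt n$, and the argument repeats with constants independent of $k$. It remains to find a fixed $k$ with $|r_1^k|\ge cM$.

*Step 3: growth of the residual.* Put $\ell_k=\max_i(1+(r_i^k)^2)^{1/2}$. Suppose, as is true for $k=0$, that
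$$
\|r^j\|=o(M)\quad(j\le k),\qquad 1+(r_1^k)^2\ge c\,\ell_k^2. \tag{19}
$$
We claim that $y=y^{k+1}$ satisfies $\|y\|=O(1/\lambda)$. For $M=O(n)$, this follows from $\|A^Ty\|\le\sqrt q/\epsilon$.

For $M/n\to\infty$, we have $\Lambda\asymp\lambda\to\infty$ and $\|Ax^*+\eta-r^j\|=o(M)$ for $j\le k$. The vectors $\tilde x^j=x^j/\Lambda$ and $\tilde v^j=\Lambda A^Ty^j$ therefore form an asymptotic trajectory, with $\delta=0$ and $\delta'=\epsilon/\Lambda$. By Proposition 2, at least $(\rho+c)q$ of the weights $\omega_i^k$ are $O(1/\lambda)$. Applying (2) to $A^Ty$ proves the claim.

If $d_{k+1}=o(M/\sqrt n)$, then $|r_1^{k+1}|\ge M/2$ and we are done. Otherwise $d_{k+1}\ge cM/\sqrt n$, and (16) gives
$$\gamma_k\ge c\sqrt n\,d_{k+1}/\lambda\ge cM/\lambda .$$
In both ranges of $M$, the last term in (17) is then $o(\gamma_k)$. The subgradient inequality yields
$$
\frac{cM}\lambda\le f_k(x^{k+1})-f_k(x^*)\le\langle y,Me_1+\eta-r^{k+1}\rangle\le My_1+\sqrt\sigma\,\|y\| .
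$$
Therefore $y_1\ge c/\lambda\ge c\|y\|$. By (6) and (19),
$$
c\sqrt{\sigma_k}\,\ell_k\le r_1^{k+1}\le\|r^{k+1}\|\le\sqrt{\sigma_k}\,\ell_k .
$$
Thus $\ell_{k+1}\ge n^{\alpha/3}\ell_k$. Along a subsequence, either $r_1^{k+1}\ge cM$ or (19) holds at $k+1$. Since $M\le n^\beta$, condition (19) cannot persist beyond $k=3\beta/\alpha$. This completes the proof. ∎

## 5 Conclusion

For the log–Cauchy model, the global minimizers withstand one outlier at every group size. The double iteratively reweighted algorithm withstands outliers of every polynomial size exactly when $J\ge2$. Identity (15) explains the threshold. With scalar groups the number of active coordinates equals $m$, whereas larger groups force a surplus that keeps the multipliers bounded.

We have treated exact subproblem solutions and a single outlier, and we have not optimized $C_0$. Several outliers, budgets $\sigma$ proportional to $m$, and superpolynomial $M$ for $J\ge2$ remain open.

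## Appendix

We first compute the density of a solution of (12). The conditions in (12) are the optimality conditions for minimizing $F_k(x)-\langle P_N\xi^k,x\rangle$ subject to $P_Rx=u+P_R\xi^k$. Since $F_k\ge\|\cdot\|/n$, primal–dual solutions exist, and they form a convex set.

For fixed $\theta>0$, parametrize the graph of $\partial F_k$ by $z=x+\theta v$, so that $x=\operatorname{prox}_{\theta F_k}(z)$. The map $\Xi(z)=P_R(x-u)+P_Nv$ is Lipschitz. By the area formula, almost every fiber is countable, and hence by convexity has at most one point.

Let $p$ be the density of $\xi^k$, and let $D$ be the Jacobian matrix of the proximal mapping. Given $u$, $R$ and the earlier steps, the area formula shows that $z$ has density
$$
\theta^{m-n}\,p(\Xi(z))\,\Delta(D,R),\qquad\Delta(D,R)=\det\big(P_RD+P_N(I-D)\big). \tag{20}
$$

**Lemma 5.** *Let $0\preceq D\preceq I$ be fixed. Let $R=R_0\oplus R'$ have dimension $m$, where $R_0$ is fixed and $R'$ is uniform in a fixed space $W\perp R_0$ of dimension $n-O(1)$. Then $\Delta=\Delta(D,R)\ge0$, and for each fixed integer $l\ge1$,*
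$$
\mathbb E\Delta\le n^C\binom nm^{-1}e^{-2(\operatorname{tr}D-m)^2/n},\qquad\|\Delta\|_{L^l}\le n^C\exp(\mathbb E\log\Delta).
$$

*Proof.* Take an orthonormal eigenbasis of $D$, with eigenvalues $\mu_j$ and coordinate subspaces $E_S$. Let $\cos^2(R,E)$ be the squared determinant of the matrix of inner products between orthonormal bases of $R$ and $E$. Multilinearity in the columns gives
$$
\Delta=\sum_{|S|=m}\cos^2(R,E_S)\prod_{j\in S}\mu_j\prod_{j\notin S}(1-\mu_j).
$$

Put $m'=\dim R'$ and $n'=\dim W$. Choose an orthonormal basis of $E_S$ whose last $m'$ vectors are orthogonal to $R_0$. The matrix of inner products is then block triangular. Hence $\cos^2(R,E_S)=c_S\cos^2(R',E_S')$ for a constant $c_S\in[0,1]$ and a fixed $m'$-dimensional space $E'_S\subset W$.

Each $\cos^2(R',E'_S)$ has Wilks' distribution [12, Section 10.5]. That is, it is distributed as a product $\zeta$ of independent $\mathrm{Beta}(i/2,(n'-m')/2)$ variables for $1\le i\le m'$. The beta moments and the bounds $\log s-1/s\le(\log\Gamma)'(s)\le\log s$ give
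$$
\mathbb E\zeta=\binom{n'}{m'}^{-1},\qquad\|\zeta\|_{L^l}\le n^C\,\mathbb E\zeta,\qquad\mathbb E\log\zeta\ge\log\mathbb E\zeta-C\log n .
$$

The sum over $S$ of the products of eigenvalues is the probability that independent Bernoulli variables with means $\mu_j$ sum to $m$. Hoeffding's inequality gives the first claim. Since $\Delta$ is a nonnegative combination of variables distributed as $\zeta$, Minkowski's inequality and concavity of the logarithm give the second. ∎

*Proof of Lemma 3.* Take $\theta=1$. With respect to the product of the law of $(u,R)$ and Lebesgue measure, $(u,R,z^1,\dots,z^t)$ has density
$$\prod_{k\le t}p(\Xi_k(z^k))\,\Delta(D_k,R).$$
Under the product measure, the conditional law of $R$ given $\mathcal H_t$ is invariant under the rotations of $W_t$, so it is $\mathbb Q_t$. The values $\Xi_k(z^k)$ and the matrices $D_k$ are $\mathcal H_t$-measurable.

The true conditional law therefore has density $\Pi/\mathbb E\Pi$ with respect to $\mathbb Q_t$. Here $\Pi=\prod_{k\le t}\Delta(D_k,R)$, and expectations are taken under $\mathbb Q_t$. By Hölder's inequality, Lemma 5 and Jensen's inequality,
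$$
\|\Pi\|_{L^2}\le\prod_{k\le t}\|\Delta(D_k,R)\|_{L^{2t}}\le n^C\exp(\mathbb E\log\Pi)\le n^C\,\mathbb E\Pi .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Lemma 4.* By Lemma 3, we may work under $\mathbb Q_t$. Put $w=P_Wx$ and $w'=P_Wv$. Equation (12) gives $\|P_{R'}w\|^2+\|P_{N'}w'\|^2\le n^{-4}$. On the event (13), it follows that
$$
|\langle w,w'\rangle|\le1,\qquad\|w\|^2=m\tau^2+O(1),\qquad\theta^2\|w'\|^2=(n-m)\tau^2+O(1). \tag{21}
$$
In particular, $\|h\|^2=n+O(1)$.

There are $O(n^2)$ possible pairs $(\tau,\theta)$. Fix one of them, and fix a point $z$ whose associated pair $(x,v)$ satisfies (13) and (21). We bound the average of (20) over $R'$.

Conditioning further on $P_Rx$ and $P_Rv$ fixes $p(\Xi(z))$ and leaves $R$ with a law of the form in Lemma 5. The first bound of that lemma then controls the determinant. It remains to estimate $\mathbb E\,p(\Xi(z))$.

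For this purpose, we may fix $R'$ and rotate the pair $(w,w')$ uniformly in $W$. The projection of a uniform point on the sphere of radius $a$ in $\mathbb R^j$ onto $l\le j-2$ dimensions has density at most
$$
\frac{\Gamma(j/2)}{\pi^{l/2}\,\Gamma((j-l)/2)\,a^l}.
$$
Apply this first to $P_{R'}w$. Given $w$, apply it to the projection of $w'$ onto $N'\cap w^\perp$. The event $p(\Xi(z))\ne0$ confines these projections to a ball of radius $n^{-2}$ in dimension $n-O(1)$. The volume of this ball, multiplied by $\sup p$, is at most $n^C$. Stirling's formula and (21) now give
$$
\mathbb E\,p(\Xi(z))\le\frac{n^C\,\Gamma(n/2)^2}{\pi^{n/2}\,\Gamma(m/2)\,\Gamma((n-m)/2)\,\|w\|^m\|w'\|^{n-m}}\le n^C\binom nm\theta^{n-m}(2\pi e\tau^2)^{-n/2}.
$$
The binomial coefficient and the power of $\theta$ cancel in (20). So the density at $z$ is at most
$$
n^C(2\pi e\tau^2)^{-n/2}\,e^{-2(\operatorname{tr}D-m)^2/n}.
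$$

Since $\|P_Wz\|^2=n\tau^2+O(1)$, the factor $(2\pi e\tau^2)^{-n/2}$ is at most $n^C$ times the centered Gaussian density on $W$ with covariance $\tau^2I$, evaluated at $P_Wz$. The remaining component of $z$ lies in a ball of bounded dimension and polynomial volume.

Integration shows that (13) and $|\operatorname{tr}D-m|\ge\varepsilon n/2$ occur together with exponentially small probability. It also shows that the law of $h$, restricted to (13), is at most $n^C$ times the standard Gaussian law on $W$.

Let $g$ be standard Gaussian in $\mathbb R^n$. Except with exponentially small probability, $\|g-P_Wg\|\le\varepsilon\sqrt n/4$. The function $\sum_i\varphi_i(g_{[i]})$ is $\sqrt q$-Lipschitz in $g$, so Gaussian concentration completes the proof. ∎

## References

1. Adcock, B., Bao, A., Jakeman, J.D., Narayan, A.: Compressed sensing with sparse corruptions: fault-tolerant sparse collocation approximations. arXiv:1703.00135 (2017)
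2. Aravkin, A.Y., Burke, J.V., He, D.: IRLS for sparse recovery revisited: examples of failure and a remedy. arXiv:1910.07095 (2019)
3. Bayati, M., Montanari, A.: The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 58(4), 1997–2017 (2012)
4. Candès, E.J., Wakin, M.B., Boyd, S.P.: Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14, 877–905 (2008)
5. Carrillo, R.E., Barner, K.E., Aysal, T.C.: Robust sampling and reconstruction methods for sparse signals in the presence of impulsive noise. *IEEE Journal of Selected Topics in Signal Processing*, 4(2), 392–408 (2010)
6. Celentano, M., Montanari, A.: CAD: debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172 (2021)
7. Cui, H., Lu, Y.M.: Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031 (2026)
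8. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland (2001)
9. Karmalkar, S., Price, E.: Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055 (2018)
10. Kaushik, C., Romberg, J., Muthukumar, V.: Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769 (2024)
11. Loh, P.-L.: Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *The Annals of Statistics*, 45(2), 866–896 (2017)
12. Muirhead, R.J.: *Aspects of Multivariate Statistical Theory*. Wiley, New York (1982)
13. Nie, W., Tu, K., Ye, M., Sun, S.: A double iteratively reweighted algorithm for solving group sparse nonconvex optimization models. arXiv:2511.19163 (2025)
14. Pan, X., Sun, Q., Zhou, W.-X.: Iteratively reweighted $\ell_1$-penalized robust regression. arXiv:1907.04027 (2019)
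15. Peng, L., Kümmerle, C., Vidal, R.: Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846 (2022)
16. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 385–463 (2004)
17. Sun, S., Pong, T.K.: Doubly iteratively reweighted algorithm for constrained compressed sensing models. *Computational Optimization and Applications*, 85(2), 583–619 (2023)
18. Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N., Taylor, J.: Selective sampling after solving a convex problem. arXiv:1609.05609 (2016)
19. Zhang, J., Li, S.: State evolution and universality of iterated linear programs for the binary perceptron. arXiv:2611.04294 (2026)
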